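\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}
\allowdisplaybreaks[4]
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\ED}{\overset{\alpha}{E\!D}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newenvironment{pf}{\par\noindent\textit{<Proof>} }{\hfill\textit{Q.E.D.}\par\medskip}

\title{Exact Minimax Risk for a Regression Model with respect to $\alpha$-Divergence with a Distribution-Free Solution to the Sample Size Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax risk, with respect to $\alpha$-divergence ($-1<\alpha<1$), of estimating a linear regression model whose $d$ explanatory variables have a completely arbitrary distribution. If the error density is known and log-concave, the risk for $n\ge d$ observations is exactly
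$$\frac{4}{1-\alpha^2}\cdot\frac{d}{n+1}.$$
The value is the same for normal, skew-normal, Laplace, exponential, uniform and all other log-concave errors. An unknown scale parameter adds to $d$ at most a constant depending only on $\alpha$, which is less than $3$ for the Hellinger distance. We also show that every distribution of the explanatory variables that has a density gives a risk of at least an absolute constant times $d/(n+1)$. These results yield necessary and sufficient sample sizes without any assumption on moments.
\end{abstract}
\noindent
MSC(2020) \textit{Subject Classification}: Primary 62C20; Secondary 62J05, 62B10

\section{Introduction}
Let a response $y$ be related to an explanatory random vector $x\in R^d$ by
\begin{equation}\label{model}
y=\beta'x+\sigma\epsilon,\qquad \beta\in R^d,\ \sigma>0.
\end{equation}
The error $\epsilon$ is independent of $x$ and has a known log-concave p.d.f. $f$, which need not be smooth, symmetric or everywhere positive. The distribution $H$ of $x$ is unknown and unrestricted. A model with $p$ variables and an intercept is the case where $d=p+1$ and the first element of $x$ equals one. The conditional p.d.f. of $y$ is
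$$f_x(y\,|\,\beta,\sigma)\triangleq\sigma^{-1}f\bigl((y-\beta'x)/\sigma\bigr).$$

An estimator is any conditional p.d.f. $q(y|x)$ computed from independent observations $(y_1,x_1),\dots,(y_n,x_n)$. For $-1<\alpha<1$, put
$$a\triangleq\frac{1-\alpha}2,\qquad b\triangleq\frac{1+\alpha}2,\qquad N\triangleq n+1 .$$
The $\alpha$-divergence between two p.d.f.'s $q_1,q_2$ is $(ab)^{-1}(1-\int q_1^aq_2^b)$, and $\alpha=0$ corresponds to the Hellinger distance. We apply it to the estimated and the true distributions of $(y,x)$, both taken with the marginal $H$. If $(y_N,x_N)$ is one more independent observation, the risk is
\begin{equation}\label{risk}
\ED\triangleq\frac{4}{1-\alpha^2}(1-A),\qquad
A\triangleq E\biggl[\Bigl(\frac{q(y_N|x_N)}{f_{x_N}(y_N|\beta,\sigma)}\Bigr)^{a}\biggr].
\end{equation}
We call $A$ the mean affinity.

Sheena \cite{Sheena} used this risk to decide how many observations a regression model needs. For fixed $p$ and $H$, that paper expands the risk of the maximum likelihood estimator (m.l.e.) to the order $n^{-2}$. The leading term is half of the ``$p-n$ ratio'' $(p+2)/n$. From several combinations of $f$ and $H$, it concludes that about ten observations per parameter are enough, with little dependence on either distribution. The expansion cannot make this into a guarantee. Its second term contains the fourth moments of the unknown $H$, and its remainder is not uniform in $H$ or $p$. This leaves the basic question open: does the $p-n$ ratio alone determine what can be achieved, and with what constant?

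Results that are uniform in $H$ have so far concerned rates. The $\rho$-estimators of Baraud, Birg\'e and Sart \cite{BBS} (see also \cite{BB}) have a Hellinger risk of order $d/n$ times a logarithmic factor for unimodal errors, and they also tolerate misspecification. Bilodeau, Foster and Roy \cite{BFR} obtain rates for general classes of conditional densities, again up to logarithms. Such factors are not always removable in worst-case problems: Chardon, Pathak and Zhivotovskiy \cite{CPZ} show that one is necessary for the likelihood ratio in logistic regression. Exact minimax results are available for a given design or a given $H$. See Liang and Barron \cite{LB} for Kullback--Leibler divergence, and Mourtada \cite{Mourtada} and El Hanchi, Maddison and Erdogdu \cite{EME} for least squares. The expected losses in \cite{LB,Mourtada} are unbounded over designs.

We show that the worst case over $H$ has an exact answer, $4d/((1-\alpha^2)(n+1))$, for every $n\ge d$. For normal errors the upper bound is an elementary calculation. The main point is that the same number is correct for every log-concave $f$, including non-regular models where the Fisher information is infinite.

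The estimator is simple to describe. Append a trial response $y$ at the new point $x$, fit the $n+1$ observations by Pitman's estimator \cite{Pitman}, and let $e(y)$ be the residual at the new point. If $F$ is the distribution function of $\epsilon$, we use $F(e(y))$ as the predictive distribution function. For normal errors this is the sample minmax predictor of Mourtada and Ga\"iffas \cite{MG}, who bound its Kullback--Leibler risk through leverage. Refitting with a trial response is also the device of conformal prediction \cite{Vovk}. We combine it with leverage defined as a derivative of the fitted value (cf. Ye \cite{Ye}), and with the leave-one-out symmetry that gives bounds of the form $d/(n+1)$ in classification \cite{HLW}.

Section \ref{general} states the results. Sections \ref{known} and \ref{unknown} prove them for a known and an unknown scale respectively. Section \ref{appl} treats plug-in estimators, normal errors and the sample size problem. Three lemmas are proved in Appendix \ref{app}.

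\section{Minimax risk w.r.t. $\alpha$-divergence}\label{general}
When $\sigma$ is known, define
$$R\triangleq\inf_q\sup_{H,\beta}\ED,\qquad R(H)\triangleq\inf_q\sup_{\beta}\ED .$$
In $R(H)$ the estimator may use $H$, so $R(H)\le R$. Let $R^*$ and $R^*(H)$ be the corresponding quantities when $\sigma$ is unknown and the supremum also runs over $\sigma>0$. Let $k$ be the rank of $x_1,\dots,x_N$, and put $r\triangleq E[k]$. We have $r\le\min(d,N)$, with equality if $H$ has a density.

The following theorems hold for all $n,d\ge1$, all $-1<\alpha<1$ and every log-concave $f$.

\begin{thm}\label{t1}
If $\sigma$ is known, then
$$R=\sup_HR(H)=\frac4{1-\alpha^2}\cdot\frac{\min(d,n+1)}{n+1}.$$
\end{thm}

\begin{thm}\label{t2}
Let $K\triangleq\frac34\bigl(\frac{1+\alpha}{1-\alpha}\bigr)^2$. If $\sigma$ is unknown, then
$$R\le R^*\le R+\frac4{1-\alpha^2}\cdot\frac{2+K}{n+1}.$$
For the model of \cite{Sheena}, with an intercept, $p\le n$ standardized variables and unknown $\sigma$, the minimax risk over all distributions of these variables lies between
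\begin{equation}\label{intercept}
\frac4{1-\alpha^2}\cdot\frac{p}{n+1}\qquad\text{and}\qquad\frac4{1-\alpha^2}\cdot\frac{p+3+K}{n+1}.
\end{equation}
\end{thm}

\begin{thm}\label{t3}
There is an absolute constant $c>0$ such that, for every $H$,
$$\frac{c\,r}{n+1}\le R(H)\le\frac4{1-\alpha^2}\cdot\frac r{n+1},\qquad
R(H)\le R^*(H)\le\frac4{1-\alpha^2}\cdot\frac{r+2+K}{n+1}.$$
\end{thm}

From now on $c$ and $C$ denote positive absolute constants whose values may change. We use four known facts.
\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave (Pr\'ekopa \cite{Prekopa}).
\item[(F2)] A log-concave p.d.f. $\pi$ on the line with mean zero and variance $\varsigma^2$ satisfies $\pi\le1/\varsigma$ and $\pi(0)\ge1/(8\varsigma)$ (Lov\'asz and Vempala \cite{LV}). Consequently $\pi(t)\le C\varsigma^{-1}e^{-c|t|/\varsigma}$.
\item[(F3)] If $\varphi$ is log-concave and integrable on $(0,\infty)$, the sequence $\frac1{j!}\int_0^\infty\tau^j\varphi(\tau)d\tau$, $j=0,1,\dots$, is log-concave (Borell \cite{Borell}).
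\item[(F4)] A centered log-concave random variable satisfies $|E[W^3]|\le2E[W^2]^{3/2}$ (Bubeck and Eldan \cite{BE}).
\end{enumerate}

We make two reductions. First, in the upper bounds we may allow $\int q(y|x)dy\le1$, because supplying the missing mass can only increase $A$.

Second, call $f$ \textit{regular} if $f=e^{-\rho}$, where $\rho$ is convex and has a bounded continuous second derivative on the whole line. Normal, logistic and skew-normal densities are regular. Any log-concave $f$ is the $L^1$ limit of regular densities $\tilde f$, namely its convolutions with narrow normal densities. Replacing $f$ by $\tilde f$ changes the distribution of the sample by at most $n\|f-\tilde f\|_1$ in total variation. By H\"older's inequality it changes $\int q^af_x^b$ by at most $\|f-\tilde f\|_1^b$. These bounds do not depend on $q,H,\beta,\sigma$, so all four minimax risks are continuous in $f$. \textit{It therefore suffices to prove the theorems for regular $f$}, which we assume from now on.

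Put
$$\psi\triangleq\rho',\qquad U(z)\triangleq\sum_{i=1}^N\rho(z_i),\qquad V\triangleq\{(\beta'x_1,\dots,\beta'x_N)\mid\beta\in R^d\},$$
so that $\dim V=k$. We write $\bm y=(y_1,\dots,y_N)$ and $\bm\epsilon=(\epsilon_1,\dots,\epsilon_N)$. The function $\psi$ is nondecreasing and grows at most linearly, and $f$ decays exponentially. This justifies the differentiations under the integral sign and the integrations by parts below.

\section{Known Scale Parameter}\label{known}
In this section $\sigma=1$.

\subsection{A Minimax Estimator}\label{upper}
We begin with a differential form of Efron's monotonicity theorem \cite{Efron}.

\begin{lem}\label{efron}
If $z$ has a p.d.f. proportional to $e^{-\rho-\chi}$, where $\chi$ is a finite convex function on the line, then $0\le\Cov(z,\psi(z))\le1$.
\end{lem}
\begin{pf}
Integration by parts gives $\Cov(z,\psi(z))+\Cov(z,\chi'(z))=1$. Both terms are nonnegative, since $\psi$ and $\chi'$ are nondecreasing.
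\end{pf}

Fix $x_1,\dots,x_N$. For $\bm y\in R^N$, let $\mu_{\bm y}$ be the distribution on the affine space $\bm y+V$ with density proportional to $e^{-U(z)}$. Define
$$e(\bm y)\triangleq E_{\mu_{\bm y}}[z],\qquad h_i(\bm y)\triangleq\Cov_{\mu_{\bm y}}(z_i,\psi(z_i)).$$
The vector $e(\bm y)$ is the residual of Pitman's estimator. The next proposition shows that the $h_i$ behave like the diagonal elements of a hat matrix.

\begin{prop}\label{lev}
For every $\bm y$,
$$\frac{\partial e_i}{\partial y_i}=1-h_i,\qquad 0\le h_i\le1,\qquad \sum_{i=1}^Nh_i=k .$$
\end{prop}
\begin{pf}
Write $z=\bm y-v$, where $v\in V$ has density proportional to $e^{-U(\bm y-v)}$. Differentiation of $e_i=E[y_i-v_i]$ gives the first equation.

If $z_i$ is constant on $\bm y+V$, then $h_i=0$. Otherwise the density of $z_i$ at $t$ is proportional to $f(t)$ times the integral of $\prod_{j\ne i}f(z_j)$ over $\{z\in\bm y+V\mid z_i=t\}$. This integral is finite and positive, and it is log-concave in $t$ by (F1). Hence Lemma \ref{efron} applies.

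Finally, $z-e$ is a vector field tangent to $\bm y+V$ with divergence $k$. Integration by parts on $\bm y+V$ gives $\sum_ih_i=E[(z-e)'\nabla U(z)]=k$.
\end{pf}

Keep $y_1,\dots,y_n$ at their observed values, and regard
\begin{equation}\label{est}
q(y_N|x_N)\triangleq\frac{\partial}{\partial y_N}F(e_N(\bm y))=f(e_N(\bm y))\,(1-h_N(\bm y))
\end{equation}
as a function of $y_N$. By Proposition \ref{lev} it is nonnegative, and its integral is at most one. It depends on neither $H$ nor $\alpha$.

\begin{prop}\label{up1}
The estimator \eqref{est} satisfies $A\ge1-r/N$ for all $H$ and $\beta$.
\end{prop}
\begin{pf}
Under the model, $\bm y+V=\bm\epsilon+V$, and $\mu_{\bm y}$ is the conditional distribution of $\bm\epsilon$ given this coset and $x_1,\dots,x_N$. Both $e$ and $h_i$ depend on $\bm y$ only through the coset. Since $f^{-a}=e^{a\rho}$ is convex, Jensen's inequality gives
\begin{align*}
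E\Bigl[\Bigl(\frac{q(y_N|x_N)}{f(\epsilon_N)}\Bigr)^a\Bigm|\bm\epsilon+V,\ x_1,\dots,x_N\Bigr]
&=(1-h_N)^af(e_N)^aE_{\mu_{\bm y}}[f(z_N)^{-a}]\\
&\ge(1-h_N)^a\ge1-h_N .
\end{align*}
The $N$ observations are exchangeable, hence $E[h_N]=E[\sum_ih_i]/N=r/N$.
\end{pf}
This proves the upper bounds for $R$ and $R(H)$.

\subsection{Least Favorable Explanatory Variables}\label{worst}
Let $\omega$ be uniform on $[0,1]$, and let $\zeta$ be independent of it and uniform on the unit sphere of $R^d$. Denote the distribution of $x=e^{L\omega}\zeta$ by $H_L$.

\begin{prop}\label{low1}
$\liminf_{L\to\infty}ab\,R(H_L)\ge\min(d,N)/N$.
\end{prop}
\begin{pf}
Let $B$ be the event that at most $d-1$ of $\omega_1,\dots,\omega_n$ exceed $\omega_N$. Then $P(B)=\min(d,N)/N$. Almost surely on $B$ there is a vector $\gamma_0$, not depending on $L$, such that $\gamma_0'\zeta_N=1$ and $\gamma_0'\zeta_i=0$ whenever $\omega_i>\omega_N$. For $\gamma\triangleq e^{-L\omega_N}\gamma_0$ we have
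$$\gamma'x_N=1,\qquad\max_{i\le n}|\gamma'x_i|\to0\quad(L\to\infty).$$
Fix $\Lambda>0$ and put $\Delta\triangleq\sum_{i\le n}\sup_{0\le\lambda\le\Lambda}\|f(\cdot-\lambda\gamma'x_i)-f\|_1$. On $B$, we have $\Delta\le2n$ and $\Delta\to0$ as $L\to\infty$.

Take any estimator, and let $A_x(\beta)\in[0,1]$ be its mean affinity given $x_1,\dots,x_N$. For $0\le\lambda\le\Lambda$, the change from $\beta$ to $\beta+\lambda\gamma$ shifts the density of $y_N$ by $\lambda$. It moves the distribution of $(y_1,\dots,y_n)$ by at most $\Delta$ in total variation. Let $u_\Lambda$ be the uniform density on $[0,\Lambda]$. By the inequalities of H\"older and Young, on $B$,
\begin{equation}\label{avg}
\frac1\Lambda\int_0^\Lambda A_x(\beta+\lambda\gamma)d\lambda\le\|f^b*u_\Lambda\|_{1/b}+\Delta\le\Lambda^{-a}\!\int f^b+\Delta .
\end{equation}
The prior $\Pi_T=N_d(0,T^2I_d)$ is asymptotically invariant in total variation under any fixed shift as $T\to\infty$. Thus the right-hand side of \eqref{avg} also bounds $\limsup_T\int A_x\,d\Pi_T$. Fatou's lemma now gives
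$$\inf_\beta A\le1-P(B)+\Lambda^{-a}\!\int f^b+E[\Delta1_B].$$
This bound does not depend on the estimator. Let $L\to\infty$ and then $\Lambda\to\infty$.
\end{pf}

Propositions \ref{up1} and \ref{low1} prove Theorem \ref{t1}. The distribution $H_L$ has bounded support and is spherically symmetric, so it is standardized by a scalar multiplication, which does not change $R(H_L)$. Using it in dimension $p$, and revealing the intercept and $\sigma$ to the estimator, we obtain the lower bound in \eqref{intercept}.

\subsection{Arbitrary Explanatory Variables}
Next we prove the lower bound in Theorem \ref{t3}. It rests on a converse to the inequality between risk and leverage in Proposition \ref{up1}.

\begin{lem}\label{conv}
Let $\eta$ be independent of $\epsilon$ and have a positive log-concave p.d.f. Put $\hat\eta(y)\triangleq E[\eta\,|\,\eta+\epsilon=y]$. Then every p.d.f. $q$ satisfies
$$E\bigl\|\sqrt q-\sqrt{f(\cdot-\eta)}\bigr\|_2^2\ge c\,E[\hat\eta'(\eta+\epsilon)] .$$
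\end{lem}

The $\alpha$-divergence between $q_1$ and $q_2$ is at least $\|\sqrt{q_1}-\sqrt{q_2}\|_2^2$, because the inequality of the arithmetic and geometric means gives
$$aq_1+bq_2-q_1^aq_2^b\ge\min(a,b)(\sqrt{q_1}-\sqrt{q_2})^2 .$$
Give $\beta$ the prior $\Pi_T$, and put $h_i^T\triangleq\Cov(\epsilon_i,\psi(\epsilon_i)\,|\,\bm y,x_1,\dots,x_N)$. Given $y_1,\dots,y_n$ and $x_1,\dots,x_N$, the variable $\eta=\beta'x_N$ has a positive log-concave density, unless $x_N=0$, in which case $h_N^T=0$. For this $\eta$, differentiation gives $\hat\eta'(y_N)=h_N^T$. By Lemma \ref{conv} and exchangeability, the Bayes risk, and hence $R(H)$, is at least $cN^{-1}E[\sum_ih_i^T]$.

Fix $x_1,\dots,x_N$, and let $\beta_\circ$ be the projection of $\beta$ on their span. Integration by parts in the posterior of $\beta_\circ$ gives
$$\sum_ih_i^T+T^{-2}\operatorname{tr}\Cov(\beta_\circ\,|\,\bm y)=k .$$
The expectation of the trace is at most the mean squared error of the least squares estimator of $\beta_\circ$, which is finite and independent of $T$. Therefore $E[\sum_ih_i^T\,|\,x_1,\dots,x_N]\to k$ as $T\to\infty$. Bounded convergence gives $R(H)\ge cr/N$.

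\section{Unknown Scale Parameter}\label{unknown}
The inequalities $R\le R^*$ and $R(H)\le R^*(H)$ are obvious. The remaining parts of Theorems \ref{t2} and \ref{t3} follow from the next result.

\begin{prop}\label{up2}
There is an estimator, depending on neither $H$ nor $\alpha$, such that $A\ge1-(r+2+K)/N$ for all $H,\beta,\sigma$.
\end{prop}

We replace the residual in \eqref{est} by a standardized one. Its derivatives still have a constant sum, but Lemma \ref{efron} no longer confines them to $[0,1]$. Negative values will be handled by Lemma \ref{ball}, a version of the theorem of Busemann and Ball \cite{Ball}. Values above one will be handled by Lemma \ref{mgf}, which measures the gain in Jensen's inequality.

\begin{lem}\label{ball}
Let $G$ be positive and log-concave on $(0,\infty)\times R$, and suppose that $w(s)\triangleq\int_0^\infty G(\tau,\tau s)d\tau$ is finite for all $s$. Then every set $\{s\mid w(s)>\lambda\}$ is an interval.
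\end{lem}

\begin{lem}\label{mgf}
If $W$ is a centered log-concave random variable, or $W\equiv0$, then $E[e^{aW}]\ge1+a^2E[W^2]/3$.
\end{lem}

\noindent-- \textit{Proof of Proposition \ref{up2}} --

Fix $x_1,\dots,x_N$ and put $m\triangleq N-k-1$. If $m\le1$, take $q=0$. In Steps 1--4 we assume $m\ge2$.

\medskip\noindent\textit{Step 1. Standardized residuals.}
For $\bm y\notin V$, put
$$M_j(\bm y)\triangleq\int_0^\infty\!\!\int_V\tau^je^{-U(\tau\bm y-v)}dv\,d\tau .$$
Let $E_{\bm y}$ denote the expectation under the log-concave density $\tau^me^{-U(\tau\bm y-v)}/M_m$ of $(\tau,v)$. Define
$$z\triangleq\tau\bm y-v,\quad e\triangleq E_{\bm y}[z],\quad\hat\tau\triangleq E_{\bm y}[\tau],\quad t\triangleq\tau/\hat\tau,\quad\kappa\triangleq E_{\bm y}[1/t].$$
By (F1) and (F3),
\begin{equation}\label{borell}
\Var_{\bm y}(t)=\frac{M_{m+2}M_m}{M_{m+1}^2}-1\le\frac1{m+1},\qquad
1\le\kappa=\frac{M_{m+1}M_{m-1}}{M_m^2}\le\frac{m+1}m .
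\end{equation}
Differentiation gives
\begin{equation}\label{g}
g_i\triangleq\frac1{\hat\tau}\frac{\partial e_i}{\partial y_i}=1-E_{\bm y}[\,t(z_i-e_i)\psi(z_i)\,].
\end{equation}
The functions $e$, $\kappa$ and $g_i$ are invariant under $\bm y\mapsto\lambda\bm y+v$ for $\lambda>0$ and $v\in V$. Integrate by parts with the vector field $(\tau,v)-E_{\bm y}[(\tau,v)]$ and the weight $\tau^{m+1}e^{-U}$, which vanishes at $\tau=0$. We get
$$E_{\bm y}[\,t(z-e)'\nabla U(z)\,]=k+1+(m+1)E_{\bm y}[t-1]=k+1,$$
and therefore
\begin{equation}\label{sum}
\sum_{i=1}^Ng_i=m .
\end{equation}

If $x_N$ is outside the span of $x_1,\dots,x_n$, then $V$ contains the $N$th unit vector, so $g_N=0$. In that case we take $q=0$. In Steps 2--4 we assume that $x_N$ is in this span.

\medskip\noindent\textit{Step 2. The estimator.}
Deleting the last coordinate maps $V$ bijectively onto a subspace $V_n$ of $R^n$ of codimension $m$. Almost surely we can write uniquely
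\begin{equation}\label{coord}
\bm\epsilon=\tau\,(u,s)-v,\qquad \tau>0,\quad u\in V_n^\perp,\ |u|=1,\quad s\in R,\quad v\in V .
\end{equation}
Here $(\tau,u,v)$ is determined by $\epsilon_1,\dots,\epsilon_n$. In these coordinates Lebesgue measure is proportional to $\tau^md\tau\,dv\,du\,ds$. Hence $(u,s)$ has a density proportional to $M_m(u,s)$, and the conditional expectation given $(u,s)$ is $E_{(u,s)}$, with $z=\bm\epsilon$.

We also have $\bm y=\sigma\tau(u,s)+v^\circ$ for some $v^\circ\in V$. The quantities $u$, $\sigma\tau$ and $v^\circ$ can be computed from $y_1,\dots,y_n$. So $s$ is a known affine function of $y_N$, and it suffices to give a predictive density for $s$. The true density of $s$ given the first $n$ observations is $\tau f(\tau s-v_N)=\tau f(\epsilon_N)$.

Fix $u$, and abbreviate $e(s)\triangleq e_N(u,s)$ and $w(s)\triangleq M_{m-1}(u,s)$. Lemma \ref{ball} applies to $w$ with
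$$G(\tau,\xi)=\tau^{m-1}\int_Ve^{-U((\tau u,\xi)-v)}dv .$$
Moreover $w$ is continuous, and $\int w\,ds=\iint\tau^{m-2}\prod_{i\le n}f(\tau u_i-v_i)\,dv\,d\tau<\infty$. It follows that $w$ tends to zero at $\pm\infty$ and has a smallest maximizer $s_*$. Put
$$\bar e(s)\triangleq\begin{cases}\max_{[s_*,s]}e&\text{if }s\ge s_*,\\ \min_{[s,s_*]}e&\text{if }s<s_*.\end{cases}$$
This function is nondecreasing and locally Lipschitz. For almost every $s$, either $\bar e'=0$, or $\bar e=e$ and $\bar e'=e'$. Our predictive density for $s$ is
\begin{equation}\label{est2}
q(s)\triangleq f(\bar e(s))\,\bar e'(s),
\end{equation}
whose integral is at most one. Put $\bar g\triangleq\bar e'/\hat\tau$. Then $\bar g\ge0$, and $\bar g$ equals either $0$ or $g_N$.

\medskip\noindent\textit{Step 3. Passing from $e$ to $\bar e$ costs nothing.}
Every nonempty set $\{w>\lambda\}$ with $\lambda>0$ is a bounded interval containing $s_*$. On such an interval the increment of $\bar e$ is at least that of $e$. Integration over $\lambda$ gives $\int w\bar e'ds\ge\int we'ds$. Since $w=M_m\kappa/\hat\tau$, a further integration over $u$ yields
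\begin{equation}\label{mono}
E[\kappa\bar g\,|\,x_1,\dots,x_N]\ge E[\kappa g_N\,|\,x_1,\dots,x_N].
\end{equation}
Fubini's theorem applies because $E[\,|g_N|\,|\,x_1,\dots,x_N]$ is bounded by a constant depending only on $f$. This follows from \eqref{borell}, \eqref{g} and H\"older's inequality, since $\epsilon_N$ and $\psi(\epsilon_N)$ have all moments.

\medskip\noindent\textit{Step 4. The conditional affinity.}
Given $(u,s)$, the expectation of $\bigl(q(s)/(\tau f(\epsilon_N))\bigr)^a$ equals $\bar g^aJ$, where
$$J\triangleq E_{(u,s)}\bigl[t^{-a}\exp\{a\rho(z_N)-a\rho(e_N)\}\bigr].$$
Put $W\triangleq\psi(e_N)(z_N-e_N)-(t-1)$ and $\varsigma^2\triangleq E_{(u,s)}[W^2]$. The variable $W$ is centered and affine in $(\tau,v)$, hence log-concave or zero. The convexity of $\rho$ and $-\log$, together with Lemma \ref{mgf}, gives
$$J\ge E_{(u,s)}[\exp(aW)]\ge1+a^2\varsigma^2/3 .$$
On the other hand, $(z_N-e_N)\psi(z_N)\ge(z_N-e_N)\psi(e_N)=W+t-1$. So \eqref{g} and \eqref{borell} give
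$$g_N\le1-\Cov(t,W)-\Var(t)\le1+\frac{\varsigma}{\sqrt{m+1}} .$$
Since $K=3b^2/(4a^2)$, we obtain
$$\bar g^{\,b}\le1+\frac{b\varsigma}{\sqrt{m+1}}\le1+\frac{a^2\varsigma^2}3+\frac K{m+1}\le J\,\frac{m+1+K}{m+1}.$$
Multiplying by $\bar g^a$ and using $\kappa\le(m+1)/m$, we have
\begin{equation}\label{point}
\bar g^aJ\ge\frac{m}{m+1+K}\,\kappa\bar g .
\end{equation}

\medskip\noindent\textit{Step 5. Averaging.}
Combine \eqref{mono} and \eqref{point}, and recall that $g_N=0$ in the case set aside in Step 1. The variables $m$ and $\kappa$ are symmetric in the $N$ observations. By exchangeability, \eqref{sum} and $\kappa\ge1$,
$$A\ge E\Bigl[\frac{m\,1_{\{m\ge2\}}}{m+1+K}\,\kappa g_N\Bigr]
=\frac1NE\Bigl[\frac{m^2\kappa\,1_{\{m\ge2\}}}{m+1+K}\Bigr]
\ge\frac{E[m-1-K]}N=1-\frac{r+2+K}N .$$
\hfill\textit{Q.E.D.}

\section{Plug-in Estimators and the Sample Size}\label{appl}
\subsection{Plug-in Estimators}
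The densities \eqref{est} and \eqref{est2} do not belong to the model. If an estimate of the parameter is required, at most a factor of two is lost. Draw $\tilde\beta$ from the posterior for the prior $d\beta$ when $\sigma$ is known, and draw $(\tilde\beta,\tilde\sigma)$ from the posterior for $d\beta\,d\sigma/\sigma$ when it is not. Here $\beta$ ranges over the span of $x_1,\dots,x_n$, and the estimate is arbitrary if the posterior is improper.

\begin{prop}
For regular $f$ and every $H$, the plug-in density satisfies
$$\ED\le\frac8{1-\alpha^2}\cdot\frac r{n+1}\quad(\sigma\text{ known}),\qquad
\ED\le\frac8{1-\alpha^2}\cdot\frac{r+3}{n+1}\quad(\sigma\text{ unknown}).$$
\end{prop}
\begin{pf}
Let $q$ be \eqref{est} or \eqref{est2}, and condition on explanatory variables for which $q\not\equiv0$. Then $x_N$ is in the span of $x_1,\dots,x_n$, and we can use \eqref{coord}. For known $\sigma$ we take $\tau\equiv1$ there and do not normalize $u$. As a density of $s$, $q$ depends on the responses only through $u$. The true density is $\varphi(s)=\tau f(\tau s-v_N)$.

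A change of variables shows that the posterior draw corresponds to an independent copy of $(\tau,v)$ given $u$. So the conditional mean affinity of the plug-in density is
$$\int E[\varphi^a|u]\,E[\varphi^b|u]\,ds\ge\int E[\sqrt\varphi\,|u]^2ds\ge\Bigl(\int\sqrt q\,E[\sqrt\varphi\,|u]\,ds\Bigr)^2,$$
by two applications of the Cauchy--Schwarz inequality. The last bound is trivially valid when $q\equiv0$. By Jensen's inequality, the mean affinity is at least $A_0^2\ge1-2(1-A_0)$, where $A_0$ is that of $q$ at $\alpha=0$. Now apply Propositions \ref{up1} and \ref{up2} with $K=3/4$.
\end{pf}

\subsection{Normal Error Term Distribution}
If $\epsilon\sim N(0,1)$ and $\sigma=1$ is known, $h_i$ is the ordinary leverage. For the m.l.e. $\hat\beta$ and $h_N<1$, the error $(\hat\beta-\beta)'x_N$ is normal with variance $h_N/(1-h_N)$. The mean affinity given $x_1,\dots,x_N$ is therefore
$$\Bigl(1+\frac{ab\,h_N}{1-h_N}\Bigr)^{-1/2}\ge1-h_N .$$
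By Theorem \ref{t1}, the m.l.e. is in this case exactly minimax among all predictive densities, for every $n$, $d$ and $|\alpha|<1$.

\subsection{Required Sample Size}
Let $0<\delta<4/(1-\alpha^2)$ be a target risk. For known $\sigma$, Theorem \ref{t1} says that $R\le\delta$ if and only if
$$n+1\ge\frac{4d}{(1-\alpha^2)\delta}.$$
The required sample size (R.S.S.) of \cite{Sheena} takes as $\delta$ the approximated risk of ten tosses of a fair coin. For $\alpha=0$ this is $1/20+3.75/800=7/128$. With an intercept, $p$ variables and unknown $\sigma$, \eqref{intercept} shows that a guarantee valid for every $H$ needs $n+1\ge512p/7$, and that $n+1\ge512(p+3.75)/7$ is enough. This is about $73$ observations per variable. For large $p$ it is eight times the number suggested by the leading term $(p+2)/(2n)$.

Table \ref{tab} gives the values for the dimensions used in \cite{Sheena}. The wine data, with $n=4898$, pass the sufficient size. For the crime data, with $n=2215$, the benchmark can be guaranteed only by using information on $H$.

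\begin{table}[h]
\centering
\caption{Distribution-free R.S.S. for $\alpha=0$ and any log-concave error}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
 & $10(p+2)$ & necessary & sufficient\\
\hline
$p=10$ & 120 & 731 & 1005\\
\hline
$p=11$ (wine) & 130 & 804 & 1078\\
\hline
$p=99$ (crime) & 1010 & 7241 & 7515\\
\hline
\end{tabular}
\end{table}

\section{Summary and Discussion}
\begin{itemize}
\item With a known scale, the worst-case difficulty of the regression model is exactly proportional to $d/(n+1)$ for $n\ge d$, and does not depend on the log-concave error distribution. An unknown scale or an intercept changes the numerator by a bounded amount.
\item For each individual $H$, the ratio $r/(n+1)$ determines the minimax risk with known scale up to a factor depending only on $\alpha$. We have not determined the best constant $c$ in Theorem \ref{t3}.
\item The least favorable distributions $H_L$ have very large standardized fourth moments, whereas \cite{Sheena} reports that large fourth moments reduce the risk. That sign appears to come from its program, where the first term of $L12$ has $\eta_{(00)(00)}$ in place of $\eta_{(00)00}$. For normal errors, the correction changes the coefficient of $M_1/n^2$ there from $(3\alpha^2-8\alpha-27)/32$ to $(3\alpha^2+13)/32>0$.
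\item Neither of our two restrictions can simply be dropped.
\begin{enumerate}
\item For $|\alpha|\ge1$ the worst-case risk is infinite. Indeed, the divergence is then at least $-\frac4{1+|\alpha|}\log\int\sqrt{q_1q_2}$, and the proof of Proposition \ref{low1} makes the mean of $\int\sqrt{q_1q_2}$ on $B$ arbitrarily small.
\item Theorem \ref{t1} fails for general $f$. Let $n=d=1$ and $x\equiv1$, and let $f$ be uniform on $\bigcup_{j=1}^l[4^j,4^j+1]$. Under uniform priors on long intervals, the best mean affinity at $\alpha=0$ tends to $\|E\sqrt{f(\cdot+\epsilon)}\|_2\le\sqrt{2/l}$. For large $l$ the minimax risk is thus near $4$ rather than $2$.
\end{enumerate}
\item We do not know whether Theorem \ref{t1} holds for the $t$-distributions, which are not log-concave, or whether a plug-in estimator attains the exact value for every log-concave $f$.
\end{itemize}

\appendix
\section{Proofs of Lemmas \ref{conv} -- \ref{mgf}}\label{app}
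\noindent-- Proof of Lemma \ref{conv} --

By a translation we may assume $E[\eta]=0$. Let $\pi$ be the p.d.f. of $\eta$ and $\varsigma^2$ its variance. Since $\hat\eta'(y)=\Cov(\epsilon,\psi(\epsilon)\,|\,\eta+\epsilon=y)$, Lemma \ref{efron} gives $0\le\hat\eta'\le1$. For $t\ge0$, put
$$D(t)\triangleq E[\hat\eta(\epsilon+t)-\hat\eta(\epsilon-t)],\qquad
\delta(t)\triangleq\bigl\|\sqrt{f(\cdot-t)}-\sqrt{f(\cdot+t)}\bigr\|_2 .$$
Let $M\triangleq E[\,|\eta|D(|\eta|)]\le2\varsigma^2$ and $\delta_0\triangleq\delta(\varsigma)$. The function $\delta$ is subadditive. It is also nondecreasing, because the autocorrelation of $\sqrt f$ is even and log-concave. Hence $\delta(t)\le(1+t/\varsigma)\delta_0$.

Since $\hat\eta$ is nondecreasing and $1$-Lipschitz, we have $E[(\hat\eta(\epsilon\pm t)-\hat\eta(\epsilon))^2]\le tD(t)$. In particular $E[(\hat\eta(\epsilon+\eta)-\hat\eta(\epsilon))^2]\le M$. Also
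$$E[\hat\eta(\eta+\epsilon)^2]=E[\eta\,\hat\eta(\eta+\epsilon)]=E\bigl[\eta\,(\hat\eta(\eta+\epsilon)-\hat\eta(\epsilon))\bigr]\le M .$$
Therefore $E[\hat\eta(\epsilon\pm t)^2]^{1/2}\le2\sqrt M+\sqrt{tD(t)}$. By the Cauchy--Schwarz inequality,
$$D(t)=\int\hat\eta(y)\bigl(f(y-t)-f(y+t)\bigr)dy\le\delta(t)\bigl(4\sqrt M+2\sqrt{tD(t)}\bigr),$$
which implies
\begin{equation}\label{D}
D(t)\le8\delta(t)\sqrt M+4t\delta(t)^2 .
\end{equation}
Put $t=|\eta|$, multiply by $|\eta|$ and take expectations. By (F2) we get $M\le C\varsigma\delta_0\sqrt M+C\varsigma^2\delta_0^2$, that is, $M\le C\varsigma^2\delta_0^2$. Now \eqref{D} gives $D(t)\le C\varsigma\delta_0^2(1+t/\varsigma)^3$. Using (F2) again and integrating by parts, we obtain
$$E[\hat\eta'(\eta+\epsilon)]=\int\pi(t)E[\hat\eta'(\epsilon+t)]dt\le\frac C\varsigma\int_0^\infty e^{-ct/\varsigma}D'(t)dt\le C\delta_0^2 .$$

Finally, let $\tilde\eta$ be an independent copy of $\eta$. Since $\pi\le1/\varsigma$, we have $|\eta-\tilde\eta|\ge\varsigma/4$ with probability at least $1/2$. The triangle inequality and subadditivity give
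$$4E\bigl\|\sqrt q-\sqrt{f(\cdot-\eta)}\bigr\|_2^2\ge E\bigl[\delta(|\eta-\tilde\eta|/2)^2\bigr]\ge\tfrac12\delta(\varsigma/8)^2\ge\delta_0^2/128 .$$
\hfill\textit{Q.E.D.}

\medskip\noindent-- Proof of Lemma \ref{ball} --

We follow the classical transport argument. Let $s=(1-\lambda)s_0+\lambda s_1$ with $0<\lambda<1$. For $j=0,1$ and $0<\omega<1$, define $\tau_j(\omega)$ by $\int_0^{\tau_j}G(\tau,\tau s_j)d\tau=\omega\,w(s_j)$. Then $G(\tau_j,\tau_js_j)\tau_j'=w(s_j)$. Put
$$\frac1\tau\triangleq\frac{1-\lambda}{\tau_0}+\frac\lambda{\tau_1},\qquad\theta\triangleq\frac{\lambda\tau}{\tau_1}\in(0,1).$$
We have $(\tau,\tau s)=(1-\theta)(\tau_0,\tau_0s_0)+\theta(\tau_1,\tau_1s_1)$, and
$$\tau'=\frac{(1-\theta)^2}{1-\lambda}\tau_0'+\frac{\theta^2}\lambda\tau_1'
\ge\Bigl(\frac{1-\theta}{1-\lambda}\tau_0'\Bigr)^{1-\theta}\Bigl(\frac\theta\lambda\tau_1'\Bigr)^\theta\ge(\tau_0')^{1-\theta}(\tau_1')^\theta .$$
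The last step is the nonnegativity of the Kullback--Leibler divergence between two Bernoulli distributions. By the log-concavity of $G$,
$$w(s)=\int_0^1G(\tau,\tau s)\tau'd\omega\ge\int_0^1w(s_0)^{1-\theta}w(s_1)^\theta d\omega\ge\min(w(s_0),w(s_1)).$$
\hfill\textit{Q.E.D.}

\medskip\noindent-- Proof of Lemma \ref{mgf} --

Let $\varsigma^2\triangleq E[W^2]>0$ and $\Phi(\theta)\triangleq\log E[e^{\theta W}]$. We may assume $\Phi(a)<\infty$. Exponential tilting preserves log-concavity, so (F4) gives $\Phi'''\ge-2(\Phi'')^{3/2}$ on $[0,a)$. Thus the derivative of $(\Phi'')^{-1/2}$ is at most one, and $\Phi''(\theta)\ge\varsigma^2/(1+\theta\varsigma)^2$. Integrating twice, we get $E[e^{aW}]\ge e^\xi/(1+\xi)$ with $\xi=a\varsigma$. The result follows from
$$e^\xi-(1+\xi)\Bigl(1+\frac{\xi^2}3\Bigr)\ge\frac{\xi^2(\xi-2)^2}{24}\ge0 .$$
\hfill\textit{Q.E.D.}

\end{document}
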